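# The Palais–Smale Condition at a Minimax Level and the Geometry of the Underlying Space

Claude

*Autonomous unpublished manuscript*

**Abstract** Let a locally Lipschitz functional satisfy the Palais–Smale condition, in Chang's form, on a closed $C^1$ submanifold of a Banach space, at a minimax level defined by compact sets. We prove that it has a coercivity property near some critical point of that level. For data of class $C^1$, $C^{1,\alpha}$ or $C^\infty$, the tangent space at this point must therefore have, respectively, a Lipschitz $C^1$ bump function, a $(1+\alpha)$-uniformly smooth renorming, or a separating polynomial. If the functional is $C^1$ and the condition persists under small linear perturbations, the tangent space at some critical point is reflexive. Each conclusion characterizes the Banach spaces carrying such a functional. We also show that a locally Lipschitz functional cannot satisfy the condition at minimax levels in two different compatible Banach spaces whose intersection is dense in both.

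**Key words** Palais–Smale condition · minimax levels · constraints · coercivity · Asplund spaces · reflexivity

## 1. Introduction

We are concerned with the constrained minimax problem

$$\text{(P)}\qquad c=\inf_{C\in\mathcal F}\ \max_{v\in C}\Phi(v).$$

Here $\Phi$ is a locally Lipschitz function on a real Banach space $X$, the constraint $S$ is a closed $C^1$ submanifold of $X$ (possibly $X$ itself), and $\mathcal F$ is a family of compact subsets of $S$ that is stable under deformations. Minimization on $S$ and the mountain pass, saddle point and Lusternik–Schnirelmann problems all have this form.

For minimization, Le and Motreanu [14] introduced a Palais–Smale condition based on tangent cones. Extending [2, 5], they showed that it makes a lower semicontinuous functional coercive if the functional is bounded below. We ask what the condition forces at a general minimax level, where $\Phi$ may be unbounded below and the critical points may be degenerate and nonisolated.

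This question concerns the scope of the variational method. Minimax theorems are stated in arbitrary Banach spaces. Yet for smooth functionals they are nearly always applied in a reflexive space, and in a single space fitted to the functional. The failure of the Palais–Smale condition elsewhere has been observed in particular settings (see [16], and [20] for Fréchet spaces). We give general reasons for these restrictions.

First, we prove that the Palais–Smale condition at the level (P) implies a local coercivity property at some critical point $u$ (Theorem 3.2). This yields a bump function on the tangent space $T_uS$ that is as smooth as the data. We then determine, for several smoothness classes, exactly which Banach spaces carry a functional satisfying the condition at a minimax level (Theorem 4.1). No $C^1$ functional on $C[0,1]$, $L^1$ or $L^\infty$ does so, and no $C^2$ functional on $c_0$ or on $W_0^{1,p}$ with $1<p<2$. On a non-Asplund space, a $C^1$ functional satisfying the condition at all levels has only contractible open sublevel sets.

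Next, we treat $C^1$ functionals for which the condition persists under small linear perturbations. Such functionals with a minimax level exist exactly on the reflexive spaces (Theorem 5.1). Finally, in the unconstrained case, we show that the condition at a minimax level determines the space among compatible Banach spaces with dense intersection (Theorem 6.1). Minimax schemes over noncompact sets, as used for strongly indefinite functionals, are not covered.

The method joins two known ideas. One is to move a minimax set away from the critical set before lowering it, as in Morse index estimates [12, 13]. The other, due to Bonic and Frampton [1], is that in the absence of bump functions one can travel far while keeping a smooth function almost constant. For minima, links with bump functions and reflexivity are known [7, 10, 17]. We know of no earlier result of this kind for general minimax levels.

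Section 2 fixes the setting and Section 3 proves the coercivity property. Sections 4, 5 and 6 treat smoothness, reflexivity and uniqueness of the space. Section 7 applies the results to an optimal control problem.

## 2. Minimax Levels and the Palais–Smale Condition

Throughout, $\Phi:X\to\mathbb R$ is locally Lipschitz and $S$ is a nonempty closed $C^1$ submanifold of $X$, as in [14, Corollary 3.5]. The tangent cone $T_uS$ is then a complemented closed subspace.

For each $u\in S$ we fix a projection $\pi_u$ of $X$ onto $T_uS$. The inverse function theorem gives a $C^1$ map $\psi_u$ which is a homeomorphism of an open neighborhood of $0$ in $T_uS$ onto an open subset of $S$ and satisfies

$$\psi_u(0)=u,\qquad \pi_u(\psi_u(x)-u)=x,\qquad T_{\psi_u(x)}S=\psi_u'(x)(T_uS).\tag{2.1}$$

We put $\varphi_u=\Phi\circ\psi_u$. If $S=X$, then $\varphi_u(x)=\Phi(u+x)$.

Open and closed balls about $0$ are denoted by $B(r)$ and $B[r]$. We call $r>0$ *small for $u$* if $\psi_u$ is defined on $B[2r]$, $\psi_u'$ is bounded there, and $\varphi_u$ is Lipschitz there. By (2.1), $\psi_u$ is then bi-Lipschitz on $B[2r]$, so it maps closed subsets of this ball onto closed sets.

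DEFINITION 2.1. $\Phi$ satisfies $(PS)_c$ on $S$ if a sequence $(u_n)\subset S$ has a convergent subsequence whenever $\Phi(u_n)\to c$ and

$$\Phi^o(u_n;v)\ge-\varepsilon_n\|v\|,\quad\forall v\in T_{u_n}S,$$

with $\varepsilon_n\to0$. Here $\Phi^o$ is Clarke's directional derivative. A point $u\in S$ is *critical* if $\Phi^o(u;\cdot)\ge0$ on $T_uS$.

For $\Phi\in C^1$ this is the classical condition, and it agrees with [14, Definition 2.2]. For $S=X$ it is Chang's condition [3].

DEFINITION 2.2. Let $-\infty\le a<b\le+\infty$ and $\Sigma=\{y\in S:a<\Phi(y)<b\}$. An *$(a,b)$-deformation* is a continuous map $h:[0,1]\times S\to S$ such that $h(t,y)=y$ if $t=0$ or $y\notin\Sigma$, and $\Phi(h(t,y))<b$ if $y\in\Sigma$.

A real number $c$ is a *minimax level* of $\Phi$ on $S$ if there are $a<c<b$ and a family $\mathcal F$ of nonempty compact subsets of $S$ such that (P) holds and $h(1,C)\in\mathcal F$ for every $C\in\mathcal F$ and every $(a,b)$-deformation $h$.

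EXAMPLE 2.3. A finite infimum is a minimax level, with $\mathcal F$ the family of singletons. So is a finite Lusternik–Schnirelmann level defined by compact sets.

Next, let $Q_0\subset Q$ be compact spaces and let $\mathcal F$ consist of the images of all continuous extensions $Q\to S$ of a given map $g:Q_0\to S$. The value (P) is a minimax level if it is finite and exceeds $a=\max\Phi\circ g$. This covers mountain pass, saddle point and finite-dimensional linking levels.

We shall use the *weak slope* $|df|(u)$ of a continuous function $f:S\to\mathbb R$ (see [4]). It is the supremum of the numbers $\sigma\ge0$ for which there is a continuous $S$-valued map $H(y,t)$, defined for $y\in S$ near $u$ and small $t\ge0$, with

$$\|H(y,t)-y\|\le t,\qquad f(H(y,t))\le f(y)-\sigma t.$$

It is lower semicontinuous, and $|d(f+g)|\ge|df|-\operatorname{Lip}(g)$. We write $K_c(f)=\{y\in S: f(y)=c,\ |df|(y)=0\}$. The function $f$ satisfies the *metric condition at $c$* if every sequence with $f(u_n)\to c$ and $|df|(u_n)\to0$ has a convergent subsequence. Weak slopes are always taken on $S$.

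LEMMA 2.4. *For $u\in S$ and $v\in T_uS$ we have $\Phi^o(u;v)\ge-|d\Phi|(u)\,\|v\|$. Hence $(PS)_c$ implies the metric condition at $c$, and $K_c(\Phi)$ is then a compact set of critical points.*

*Proof.* Let $\|v\|<1$ and $H(\psi_u(x),t)=\psi_u(x+tv)$. Since $\psi_u$ is $C^1$ and $\psi_u'(0)v=v$, we have $H(y,t)=y+tv+o(t)$ as $(y,t)\to(u,0)$. So near $(u,0)$ we get $\|H(y,t)-y\|\le t$ and $\Phi(H(y,t))-\Phi(y)\le t(\Phi^o(u;v)+o(1))$. Thus $|d\Phi|(u)\ge-\Phi^o(u;v)$, and homogeneity gives the inequality. The other assertions follow from it and from lower semicontinuity. □

We recall the deformation results of [4, Theorems 2.14 and 2.11], for the complete metric space $S$.

THEOREM 2.5. *Let $f:S\to\mathbb R$ be continuous and $\lambda>0$. In each of the following cases there is a continuous $h:[0,1]\times S\to S$ with $\|h(t,y)-y\|\le\lambda t$, with $f(h(t,y))\le f(y)$, and with the further properties stated.*

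(a) *Let $f$ satisfy the metric condition at $c$, let $U\supset K_c(f)$ be open, and let $\bar\varepsilon>0$. Then $h(t,y)=y$ if $|f(y)-c|\ge\bar\varepsilon$. Moreover, for some $\varepsilon>0$, $f(h(1,y))\le c-\varepsilon$ whenever $f(y)\le c+\varepsilon$ and $y\notin U$.*

(b) *Let $A\subset S$ be closed and $|df|(y)>\theta>0$ whenever $\operatorname{dist}(y,A)\le\lambda$. Then $h(t,y)=y$ if $\operatorname{dist}(y,A)\ge\lambda$, and $f(h(1,y))\le f(y)-\theta\lambda$ for $y\in A$.*

## 3. A Coercivity Property at Minimax Levels

We begin with an elementary way of avoiding a compact set.

LEMMA 3.1. *Let $V$ be a normed space and let $\Gamma\subset V^*$ satisfy $\|p\|=\sup\{\ell(p):\ell\in\Gamma,\ \|\ell\|\le1\}$ for all $p\in V$. Given a compact set $P\subset V$ and $s>0$, there are finitely many $\ell_j\in\Gamma$ such that $\operatorname{dist}(z,P)\ge s/3$ whenever $\|z\|=s$ and all $\ell_j(z)=0$.*

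*Proof.* Take a finite $s/12$-net $(p_j)$ of $P$, and $\ell_j\in\Gamma$ with $\|\ell_j\|\le1$ and $\ell_j(p_j)\ge\|p_j\|-s/6$. For $z$ as stated, $\|z-p_j\|$ is at least $\|p_j\|-s/6$ and at least $s-\|p_j\|$. Hence it is at least $5s/12$. □

The next theorem is the basic result of the paper.

THEOREM 3.2. *Let $c$ be a minimax level of $\Phi$ on $S$ and assume $(PS)_c$. Then there is a critical point $u\in K_c(\Phi)$ with the following property. For every $r$ small for $u$ there exist $\eta>0$, points $x_1,\dots,x_N\in B(r)\subset T_uS$, numbers $t_1,\dots,t_N\in[0,1]$ and a closed subspace $Z$ of finite codimension in $T_uS$ such that*

$$\max_{1\le i\le N}\big[\varphi_u(x_i+t_iz)-\varphi_u(x_i)\big]\ge\eta,\qquad\forall z\in Z,\ \|z\|=r.\tag{3.1}$$

*Proof.* Let $a,b,\Sigma,\mathcal F$ be as in Definition 2.2 and put $K=K_c(\Phi)$. For small $\bar\varepsilon$, the map in Theorem 2.5(a) with $f=\Phi$ is an $(a,b)$-deformation. By (P), we therefore have:

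$(*)$ for each open $U\supset K$ there is $\varepsilon>0$ such that every $C\in\mathcal F$ with $\max_C\Phi\le c+\varepsilon$ meets $U$.

In particular $K\neq\emptyset$. Suppose that for each $u\in K$ the asserted property fails for some radius $\bar r_u$ that is small for $u$.

We first record a consequence. Let $D\subset B(\bar r_u)$ be compact, let $\eta>0$ and $0<s\le\bar r_u$, and let $Z\subset T_uS$ be closed and of finite codimension. Then there is $z\in Z$ with

$$\|z\|=s,\qquad \varphi_u(x+tz)\le\varphi_u(x)+\eta,\quad\forall (x,t)\in D\times[0,1].\tag{3.2}$$

Indeed, apply the failure of (3.1), with $\eta/2$, to a sufficiently fine finite net $(x_i,t_i)$ of $D\times[0,1]$. Since $\varphi_u$ is Lipschitz, this gives (3.2) for $s=\bar r_u$. Shortening $z$ gives the other values of $s$.

Choose $r_u\le\bar r_u$ with $\psi_u(B[2r_u])\subset\Sigma$. Cover $K$ by finitely many sets $\psi_{u_j}(B(r_{u_j}/4))$, $1\le j\le n$, and abbreviate the index $u_j$ to $j$. The sets

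$$L_j=\{x\in B[r_j/4]:\psi_j(x)\in K\},\qquad K_j=\psi_j(L_j)$$

are compact, and $K=\bigcup_jK_j$. Let $\Lambda\ge1$ bound all $\|\pi_j\|$ and all $\|\psi_j'\|$ on $B[2r_j]$. Choose $\rho_0>0$ such that, for each $j$, the points of $S$ at distance less than $\rho_0$ from $K_j$ lie in $\psi_j(B(r_j/2))$. Define

$$s_j=\min\{r_j,\ \rho_{j-1}/(2\Lambda)\},\qquad\rho_j=s_j/(3\Lambda).$$

*Claim.* For $0\le j\le n$ and every $\varepsilon>0$ there is $C\in\mathcal F$ with $\max_C\Phi<c+\varepsilon$ and $\operatorname{dist}(C,K_i)\ge\rho_j$ for $1\le i\le j$.

For $j=0$ this follows from (P). Let $C$ satisfy the claim for $j-1$ and $\varepsilon/2$. The set $D=\{x\in B[3r_j/4]:\psi_j(x)\in C\}$ is compact. Apply Lemma 3.1 to the compact set $L_j-D$, and then (3.2) to the resulting subspace. We obtain $z\in T_{u_j}S$ with $\|z\|=s_j$ such that

$$\operatorname{dist}(x+z,L_j)\ge s_j/3,\qquad\varphi_j(x+tz)\le\varphi_j(x)+\varepsilon/2\tag{3.3}$$

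for all $x\in D$ and $t\in[0,1]$.

Let $\chi:T_{u_j}S\to[0,1]$ be continuous, equal to $1$ on $B(r_j/2)$ and to $0$ outside $B[3r_j/4]$. Put

$$h(t,\psi_j(x))=\psi_j(x+t\chi(x)z),\qquad x\in B(r_j),$$

and $h(t,y)=y$ elsewhere. This map is continuous because $\psi_j(B[3r_j/4])$ is closed. All motion takes place within $\Sigma$, so $C'=h(1,C)\in\mathcal F$. By (3.3), $\max_{C'}\Phi<c+\varepsilon$.

No point moves by more than $\Lambda s_j\le\rho_{j-1}/2$. Hence $\operatorname{dist}(C',K_i)\ge\rho_{j-1}/2\ge\rho_j$ for $i<j$. For the same reason, a point of $C$ outside $\psi_j(B(r_j/2))$ ends at distance at least $\rho_0/2\ge\rho_j$ from $K_j$.

Any other point of $C$ is $\psi_j(x)$ with $x\in D$ and $\chi(x)=1$. By (2.1) and (3.3), its image $\psi_j(x+z)$ is at distance at least $s_j/(3\Lambda)=\rho_j$ from $K_j$. This proves the claim.

Since $\rho_n$ does not depend on $\varepsilon$, the claim for $j=n$ contradicts $(*)$ with $U=\{y\in S:\operatorname{dist}(y,K)<\rho_n\}$. □

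*Remark 3.3.* (a) At the level $\inf_S\Phi$ one can take $N=1$ and $x_1=0$, and (3.1) is a local counterpart of the coercivity results in [2, 5, 14]. At other levels, base points $x_i\ne0$ may be needed.

For example, let $H$ be an infinite-dimensional Hilbert space and $\Phi(s,y)=s(\|y\|^2-s)$ on $\mathbb R\times H$. This functional satisfies $(PS)_0$, and $0$ is the mountain pass level between $(\pm1,0)$. Yet $\Phi$ vanishes on a hyperplane through its only critical point.

(b) The condition in [14] uses the contingent derivative $\Phi^D\le\Phi^o$. The equality $\Phi^D=\Phi^o$ stated in [14, Example 2.1] holds for $C^1$ functions, but fails for $-|s|$ at $0$.

Theorem 3.2 needs $\Phi^o$. The function $\Phi(s,y)=\big||s|-1\big|$ on $\mathbb R\times H$ has mountain pass level $1$ and satisfies the condition with $\Phi^D$ there vacuously. It is independent of $y$, so (3.1) never holds.

## 4. Necessary Conditions on the Tangent Space

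A *bump function* is a nonzero real function with bounded support. A *separating polynomial* is a continuous polynomial $P$ with $P(0)=0$ and $\inf_{\|x\|=1}|P(x)|>0$. We use the following facts about a Banach space $E$.

- If $E$ has a $C^1$ bump, then it is Asplund [9]. A separable space has a Lipschitz $C^1$ bump exactly when its dual is separable [7, Chapter II].
- If $E$ has a bump with uniformly continuous derivative, then it is superreflexive. If the derivative is $\alpha$-Hölder, $0<\alpha\le1$, then $E$ has an equivalent norm with modulus of smoothness of power type $1+\alpha$ ([11], [7, Chapter V]).
- If $E$ has a $C^\infty$ bump and contains no copy of $c_0$, then it has a separating polynomial [6].

The function $\varphi_u$ has each kind of smoothness listed below whenever $\Phi$ and $S$ have it locally.

THEOREM 4.1. *Let $\Phi$ satisfy $(PS)_c$ on $S$ at a minimax level $c$. Let $u$ be given by Theorem 3.2, and let $E=T_uS$.*

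(i) *If $\varphi_u$ is $C^1$ near $0$, then $E$ has a Lipschitz $C^1$ bump. In particular, $E$ is Asplund.*

(ii) *If $\varphi_u'$ is uniformly continuous near $0$, then $E$ is superreflexive.*

(iii) *If $\varphi_u'$ is $\alpha$-Hölder near $0$, with $0<\alpha\le1$, then $E$ has an equivalent norm with modulus of smoothness of power type $1+\alpha$.*

(iv) *If $\varphi_u$ is $C^\infty$ near $0$, then $E$ has a separating polynomial.*

*Conversely, let a Banach space have a Lipschitz $C^1$ bump, or the property concluded in* (ii), (iii) *or* (iv). *Then it carries a functional, locally of the corresponding smoothness, which attains its infimum and satisfies the Palais–Smale condition at all levels.*

*Proof.* Take $r$ small for $u$ such that the assumed smoothness holds on $B[2r]$, and apply (3.1). Let $\vartheta\in C^\infty(\mathbb R)$ equal $1$ on $(-\infty,0]$ and $0$ on $[\eta/2,\infty)$. Define

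$$\beta(z)=\prod_{i=1}^N\vartheta\big(\varphi_u(x_i+t_iz)-\varphi_u(x_i)\big),\qquad z\in Z\cap B[r].\tag{4.1}$$

Then $\beta(0)=1$. By (3.1) and the Lipschitz property of $\varphi_u$, the function $\beta$ vanishes on a shell $r-\delta\le\|z\|\le r$ with $\delta>0$.

Extended by zero, $\beta$ is therefore a Lipschitz $C^1$ bump on $Z$. Its derivative is uniformly continuous in case (ii) and $\alpha$-Hölder in case (iii), and $\beta$ is $C^\infty$ in case (iv). Multiplying by a smooth bump on a finite-dimensional complement of $Z$ gives a bump of the same kind on $E$.

The quoted facts now give (i)–(iii). In case (iv), $E$ is superreflexive by (ii), so it does not contain $c_0$, and the third fact applies.

For the converse, suppose $Q$ is $C^1$, positively homogeneous of degree $k>1$, and $Q(x)\ge\kappa\|x\|^k$ with $\kappa>0$. Euler's identity gives $\|Q'(x)\|\ge k\kappa\|x\|^{k-1}$, so every Palais–Smale sequence tends to the minimum point $0$. It remains to find such a $Q$ in each class.

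In (i) we use Leduc's construction [15]. Take a Lipschitz $C^1$ bump $\beta\ge0$ with $\beta(0)>0$, and put $Q(x)=\big(\int_0^\infty\beta(tx)\,dt\big)^{-2}$, $Q(0)=0$. Away from $0$, $Q'$ is continuous, homogeneous of degree one and bounded on the unit sphere, so $Q\in C^1$.

In (ii) take the square of an equivalent uniformly smooth norm. In (iii) take the power $1+\alpha$ of the given norm. In (iv) let $P_1,\dots,P_m$ be the homogeneous parts of a separating polynomial and take $Q=\sum_jP_j^{2m!/j}$. □

Where bump functions are absent, the critical points of a smooth Palais–Smale functional have no effect on the homotopy type of its open sublevel sets.

COROLLARY 4.2. *Let $X$ have no Lipschitz $C^1$ bump, as is the case if $X$ is not Asplund. Let $\Phi\in C^1(X)$ satisfy the Palais–Smale condition at all levels. Then for every $\mu\in\mathbb R$ the sets $\{\Phi<\mu\}$ and $\{\Phi>\mu\}$ are nonempty and contractible.*

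*Proof.* By Theorem 4.1, $\Phi$ has no minimax level. In particular $\inf\Phi=-\infty$.

Let $g$ be a continuous map from the boundary of a finite-dimensional ball into $\{\Phi<\mu\}$. Let $c$ be the value (P) for the images of its continuous extensions to the ball. If $c\ge\mu$, then $c$ is a minimax level by Example 2.3. Hence $c<\mu$, and $g$ extends within $\{\Phi<\mu\}$.

So this set is path connected and all its homotopy groups vanish. Being open in a Banach space, it is contractible [18]. The same argument applies to $-\Phi$. □

EXAMPLE 4.3. In Theorem 4.1 a minimax level cannot be replaced by an arbitrary critical level. For any Banach space $Y$, the function $\Phi(y,\xi)=\xi(y)$ on $Y\times Y^*$ has a critical point at $0$. Its derivative is a linear isomorphic embedding, so $\Phi$ and all its linear perturbations satisfy the Palais–Smale condition. For $Y=\ell^1$ the space is not Asplund.

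For $L^p$ with $1<p<2$, however, the obstruction to Lipschitz derivatives is present at every critical level.

PROPOSITION 4.4. *Let $\Phi\in C^1(X)$ and let $u$ be a critical point on $S$. Assume that $T_uS$ is isomorphic to $L^p(0,1)$, $1<p<2$, and that $\varphi_u'$ is Lipschitz near $0$. Then the Palais–Smale condition fails at the level $\Phi(u)$.*

*Proof.* Identify $T_uS$ with $L^p(0,1)$, write $\varphi=\varphi_u$, and take $r$ small for $u$ with $\varphi'$ $L$-Lipschitz on $B[2r]$, $L>0$. Let $q$ be conjugate to $p$ and let $J:L^q\to L^p$ be the duality map. By [19],

$$\|\xi+\zeta\|^2\le\|\xi\|^2+2\langle\zeta,J\xi\rangle+(q-1)\|\zeta\|^2,\qquad\xi,\zeta\in L^q.$$

Fix $n$, disjoint intervals $I_1,\dots,I_n$, and $s=rn^{-1/p}$. We choose successively $w_j\in L^p(I_j)$ of norm $s$. Given $z=w_1+\dots+w_{j-1}$, put $e=J\varphi'(z)$. For small $\tau>0$ consider, on the ball of radius $s$ in $L^p(I_j)$,

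$$g_1(w)=\varphi(z+w),\qquad g_2(w)=\tau^{-1}[\varphi(z+w+\tau e)-\varphi(z+w)].$$

Both functions have Lipschitz derivatives. The differences $g_k(w)-g_k(0)$, $k=1,2$, can be made simultaneously as small as we wish with $\|w\|=s$. Otherwise the product (4.1), formed from the four functions $\pm(g_k-g_k(0))$, would be a bump with Lipschitz derivative. This is impossible because $L^p$ does not have type $2$.

As $\tau\to0$, $g_2(w)\to\langle\varphi'(z+w),e\rangle$ uniformly. So we can choose $w_j$ with

$$\|\varphi'(z+w_j)\|^2\le\|\varphi'(z)\|^2+qL^2s^2,\qquad|\varphi(z+w_j)-\varphi(z)|\le n^{-2}.$$

Then $z_n=w_1+\dots+w_n$ has norm $r$, $\varphi(z_n)\to\varphi(0)$, and $\|\varphi'(z_n)\|^2\le qL^2r^2n^{1-2/p}\to0$. Using disjoint intervals for different $n$, we obtain a Palais–Smale sequence $\psi_u(z_n)$ with no convergent subsequence. □

## 5. Linear Perturbations and Reflexivity

In this section $\Phi\in C^1(X)$. For $\xi\in X^*$ and $y\in S$, let $\|\xi\|_y$ be the norm of the restriction of $\xi$ to $T_yS$. We formulate the following stability condition.

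$(SPS)_c$ $\ \Phi$ satisfies $(PS)_c$ on $S$, and there is $\delta>0$ with this property: for each $\xi\in X^*$ with $\|\xi\|<\delta$, every bounded sequence $(u_n)\subset S$ with $|\Phi(u_n)-c|<\delta$ and $\|\Phi'(u_n)-\xi\|_{u_n}\to0$ has a convergent subsequence.

It holds if $\Phi-\xi$ satisfies the Palais–Smale condition at all levels for all small $\xi$. For $S=X$, its second part holds whenever $\Phi'$ is the sum of a homeomorphism onto $X^*$ and a compact map.

THEOREM 5.1. *If $\Phi\in C^1(X)$ satisfies $(SPS)_c$ at a minimax level $c$, then $T_uS$ is reflexive for some critical point $u\in K_c(\Phi)$. Conversely, every reflexive space carries a $C^1$ functional satisfying $(SPS)_c$ at its minimum level.*

*Proof.* A reflexive space has an equivalent norm which is locally uniformly convex together with its dual norm [7]. The derivative of $\frac12\|\cdot\|^2$ is then a homeomorphism onto the dual space. This proves the converse.

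For the direct assertion, let $a,b,\Sigma,\mathcal F$ be as in Definition 2.2. Put $K=K_c(\Phi)$ and $U_\rho=\{y\in S:\operatorname{dist}(y,K)<\rho\}$. We study the minimax value as a function on $X^*$.

*Step 1: the perturbed problems.* Choose $\rho_0>0$ with $U_{3\rho_0}\subset\Sigma$. By the metric condition there are $\sigma>0$ and $\gamma\in(0,\delta/3)$ such that $[c-3\gamma,c+3\gamma]\subset(a,b)$ and

$$|d\Phi|(y)\ge2\sigma\quad\text{if }|\Phi(y)-c|\le3\gamma,\ y\notin U_{\rho_0}.\tag{5.1}$$

Let $\chi:S\to[0,1]$ be Lipschitz, equal to $1$ on $U_{2\rho_0}$ and to $0$ outside $U_{3\rho_0}$. For $\xi\in X^*$ put

$$\Phi_\xi=\Phi-\chi\xi\ \text{ on }S,\qquad m(\xi)=\inf_{C\in\mathcal F}\max_C\Phi_\xi.$$

Since $U_{3\rho_0}$ is bounded, $m$ is Lipschitz. For the same reason there is $R\in(0,\delta)$ such that $|\chi\xi|\le\gamma$ and $\operatorname{Lip}(\chi\xi)\le\sigma$ whenever $\|\xi\|\le R$.

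Fix such a $\xi$, so that $|m(\xi)-c|\le\gamma$. A sequence with $\Phi_\xi(u_n)\to m(\xi)$ and $|d\Phi_\xi|(u_n)\to0$ eventually satisfies $|\Phi(u_n)-c|\le3\gamma$. By (5.1) it eventually lies in $U_{\rho_0}$, where $\Phi_\xi=\Phi-\xi$. Lemma 2.4 and $(SPS)_c$ give it a convergent subsequence. Thus $\Phi_\xi$ satisfies the metric condition at $m(\xi)$, and

$$K(\xi):=K_{m(\xi)}(\Phi_\xi)$$

is a compact subset of $U_{\rho_0}$.

Apply Theorem 2.5(a) to $\Phi_\xi$ at the level $m(\xi)$, with $\bar\varepsilon=\gamma$. The resulting maps move only points with $|\Phi-c|<3\gamma$, and keep them in $\{\Phi<c+3\gamma\}$. They are therefore $(a,b)$-deformations. In particular $K(\xi)\neq\emptyset$.

*Step 2: for $\|\xi\|\le R$ and $\zeta\in X^*$,*

$$\liminf_{t\downarrow0}\frac{m(\xi+t\zeta)-m(\xi)}t\ge-\max_{K(\xi)}\zeta.\tag{5.2}$$

Let $M=\max_{K(\xi)}\zeta$ and $\tau>0$. Take $h$ and $\varepsilon$ from Theorem 2.5(a), as in Step 1, with $U=\{y\in U_{2\rho_0}:\zeta(y)<M+\tau\}$. Suppose $m(\xi+t\zeta)<m(\xi)-t(M+2\tau)$. Then on some $C\in\mathcal F$,

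$$\Phi_\xi<m(\xi)-t(M+2\tau)+t\chi\zeta.$$

Thus $\Phi_\xi<m(\xi)-t\tau$ on $C\cap U$. If $t$ is small enough, then also $\Phi_\xi\le m(\xi)+\varepsilon$ on $C$. Hence $\max_{h(1,C)}\Phi_\xi<m(\xi)$, which is impossible. This proves (5.2).

*Step 3: let $E=T_uS$ be nonreflexive and $\pi=\pi_u$. Let $F\subset E$ be a finite-dimensional subspace, let $\eta,s>0$, and let $\|\xi\|+s\|\pi\|\le R$. Then there is $\zeta\in F^\perp\subset E^*$ with*

$$\|\zeta\|=s,\qquad m(\xi+\zeta\circ\pi)\ge m(\xi)-\eta.\tag{5.3}$$

Suppose not, and take any $e^{**}\in E^{**}$ with $s\|e^{**}\|<\eta$. On the closed ball of radius $s$ in $F^\perp$ consider

$$g(\zeta)=m(\xi+\zeta\circ\pi)+\langle e^{**},\zeta\rangle.$$

This function is Lipschitz, and $g<g(0)$ on the boundary sphere. Given $\tau>0$, Ekeland's principle [8] yields $\zeta_0$ with $g(\zeta_0)\ge g(0)$ and $g\le g(\zeta_0)+\tau\|\cdot-\zeta_0\|$ on the ball. In particular $\|\zeta_0\|<s$.

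Let $Q\subset E$ be the closed convex hull of $\pi(K(\xi+\zeta_0\circ\pi))$, which is compact. Taking difference quotients of $g$ at $\zeta_0$ and using (5.2), we get

$$\langle e^{**},\zeta\rangle\le\max_Q\zeta+\tau\|\zeta\|,\qquad\forall\zeta\in F^\perp.$$

The set $Q+F+\{e\in E^{**}:\|e\|\le\tau\}$ is convex and weak\* closed. A functional in $E^*$ separating $e^{**}$ from it would vanish on $F$ and violate the last inequality. So this set contains $e^{**}$, and $\operatorname{dist}(e^{**},E)\le\tau$. As $\tau$ is arbitrary, $E$ contains a ball of $E^{**}$, a contradiction.

*Step 4: choice of constants.* Suppose that $T_uS$ is nonreflexive for all $u\in K$. As in the proof of Theorem 3.2, write $K=\bigcup_{j=1}^n\psi_j(L_j)$, with compact sets $L_j\subset B(r_j)\subset E_j=T_{u_j}S$. Let $\Lambda\ge1$ bound all $\|\pi_j\|$ and all $\|\psi_j'\|$ on $B[2r_j]$. Put

$$s_1=\frac R{2\Lambda},\qquad s_{j+1}=\frac{s_j}{24\Lambda^2},\qquad\theta=\frac{s_n}{8\Lambda}.$$

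The maps $\psi_j'$ and $\varphi_j'$ are continuous, and $\varphi_j'=0$ on $L_j$. So there is $\rho\in(0,\rho_0/2)$ with the following property. Every $y\in S$ with $\operatorname{dist}(y,K)\le3\rho$ can be written as $y=\psi_j(x)$, $x\in B(r_j)$, where for some $k\in L_j$

$$R\|\psi_j'(x)-\psi_j'(k)\|+\|\varphi_j'(x)\|<s_n/8.\tag{5.4}$$

Apply Theorem 2.5(a) to $\Phi$ with $U=U_\rho$, $\lambda=\rho$ and $\bar\varepsilon=\gamma$, obtaining $\varepsilon>0$. Fix $\eta>0$ with $(n+2)\eta<\min\{\varepsilon,\theta\rho\}$. Deforming an almost optimal set, we find $C\in\mathcal F$ with

$$\Phi<c+\eta\ \text{ on }C,\qquad\Phi\le c-\varepsilon\ \text{ on }C\setminus U_{2\rho}.\tag{5.5}$$

Let $\Delta$ be a finite $\eta/R$-net of $C$.

*Step 5: the contradiction.* Starting from $\xi_0=0$, we define $\xi_j=\xi_{j-1}+\zeta_j\circ\pi_j$ as follows. Apply Lemma 3.1 with $V=E_j^*$, $\Gamma=E_j$, $s=s_j$ and

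$$P=\{-\xi_{j-1}\circ\psi_j'(k):k\in L_j\}.$$

Let $F\subset E_j$ be spanned by the resulting vectors and by $\pi_j(\Delta)$. Take $\zeta_j$ from (5.3), with $\xi=\xi_{j-1}$ and $s=s_j$. This is allowed because $\Lambda\sum_js_j\le R$.

Put $\xi=\xi_n$. Then $\|\xi\|\le R$ and $\xi$ vanishes on $\Delta$. Hence

$$|\xi|\le\eta\ \text{ on }C,\qquad m(\xi)\ge c-n\eta.\tag{5.6}$$

Since $\pi_j\circ\psi_j'(k)$ is the identity, Lemma 3.1 gives $\|\xi_j\circ\psi_j'(k)\|\ge s_j/3$ for $k\in L_j$. The later terms contribute at most $\Lambda^2\sum_{i>j}s_i\le s_j/12$. Therefore $\|\xi\circ\psi_j'(k)\|\ge s_n/4$. Together with (5.4) and Lemma 2.4, this yields

$$|d\Phi_\xi|(y)\ge\|\Phi'(y)-\xi\|_y>\theta\quad\text{whenever }\operatorname{dist}(y,K)\le3\rho.$$

Apply Theorem 2.5(b) to $\Phi_\xi$ with $A=\{y\in S:\operatorname{dist}(y,K)\le2\rho\}$ and $\lambda=\rho$. All motion takes place in $U_{2\rho_0}\subset\Sigma$, so $h(1,C)\in\mathcal F$. By (5.5) and the first part of (5.6),

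$$m(\xi)\le\max_{h(1,C)}\Phi_\xi\le\max\{c+2\eta-\theta\rho,\ c-\varepsilon+\eta\}<c-n\eta.$$

This contradicts the second part of (5.6). □

*Remark 5.2.* (a) For minimization, deducing reflexivity from the solvability of linearly perturbed problems goes back to James's theorem; see [17]. Here the value function $m$ need not be concave, and (5.2) takes the place of convex duality.

(b) Both smoothness and stability are needed. On any Banach space, $\|\cdot\|-\xi$ satisfies Chang's condition for $\|\xi\|<1$. On $c_0$, Theorem 4.1 provides a $C^1$ functional satisfying the Palais–Smale condition at its minimum level.

## 6. Uniqueness of the Space

We now take $S=X$ and assume no differentiability. Two Banach spaces are *compatible* if both are continuously embedded in one Hausdorff topological vector space.

THEOREM 6.1. (a) *Let a locally Lipschitz function $\Phi$ on $X$ satisfy the Palais–Smale condition at a minimax level. Then $\Phi$ is not continuous for any Hausdorff vector topology strictly weaker than the norm topology.*

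(b) *Let $X_1,X_2$ be compatible Banach spaces with $D=X_1\cap X_2$ dense in both. Let $\Phi_k:X_k\to\mathbb R$, $k=1,2$, be locally Lipschitz and agree on $D$. If each $\Phi_k$ satisfies the Palais–Smale condition at one of its minimax levels, then $X_1=X_2$ with equivalent norms.*

*Proof.* (a) Theorem 3.2 gives points $y_i\in X$, numbers $t_i\in[0,1]$ and $r,\eta>0$, and a closed subspace $Z$ of finite codimension with

$$\max_i[\Phi(y_i+t_iz)-\Phi(y_i)]\ge\eta,\qquad\forall z\in Z,\ \|z\|=r.\tag{6.1}$$

Let $\Phi$ be continuous for a Hausdorff vector topology $\mathcal T$ contained in the norm topology. Choose a balanced $\mathcal T$-neighborhood $W$ of $0$ on which $\Phi(y_i+\cdot)<\Phi(y_i)+\eta$ for all $i$. By (6.1), $W\cap Z\subset B(r)$.

So the two topologies agree on $Z$. Hence $Z$ is $\mathcal T$-complete and therefore $\mathcal T$-closed. Since $Z$ has finite codimension, the topologies agree on $X$.

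(b) The space $D$ is complete for $\|\cdot\|_1+\|\cdot\|_2$. Write (6.1) for $\Phi_1$. By density and the Lipschitz property we may assume $y_i\in D$, after halving $\eta$.

Since $\Phi_2$ is continuous at each $y_i$, the argument in (a) gives $\|z\|_1\le M\|z\|_2$ on $D\cap Z$ for some $M$. Thus $D\cap Z$, which is closed in $D$, is closed in $X_2$. It has finite codimension in $D$, so $D$ is closed in $X_2$, and hence $D=X_2$.

By symmetry $D=X_1$. The open mapping theorem gives the equivalence of the norms. □

For instance, let $\Omega$ be a smooth bounded domain and let $\Phi$ be locally Lipschitz on $H_0^1(\Omega)$. By (a), its restrictions to $H^2(\Omega)\cap H_0^1(\Omega)$ and to $C_0^1(\overline\Omega)$ violate the Palais–Smale condition at each of their minimax levels.

## 7. Application to an Optimal Control Problem

Let $S=G^{-1}(0)$, where $0$ is a regular value of a $C^1$ map $G$ in the sense of [14, Section 6]. Then $T_uS=N[G'(u)]$, so our results restrict the null space of the linearized constraint. We illustrate this with a state equation of the type in [14, Section 5], taking the controls in $L^p$.

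Let $\Omega$ be a smooth bounded domain of dimension at most three, and let $f\in C^2(\mathbb R)$ have bounded first and second derivatives. For $1\le p\le\infty$, let $V_p$ be the image of $L^p(\Omega)$ under the Green operator of the Dirichlet Laplacian, normed by $\|\Delta v\|_p$. Put

$$X=V_p\times L^p(\Omega),\qquad S=\{(v,w)\in X:-\Delta v=f(v)+w\}.$$

COROLLARY 7.1. *There is a $C^1$ cost on $X$ satisfying the Palais–Smale condition on $S$ at some minimax level if and only if $1<p<\infty$. There is such a cost with locally Lipschitz derivative if and only if $2\le p<\infty$.*

*Proof.* The space $V_p$ embeds continuously in $L^{2p}(\Omega)$. By Hölder's inequality, $v\mapsto-\Delta v-f(v)$ has a Lipschitz derivative from $V_p$ to $L^p(\Omega)$. Its graph $S$ is thus a closed $C^{1,1}$ submanifold whose tangent spaces are isomorphic to $L^p(\Omega)$.

The spaces $L^1$ and $L^\infty$ are not Asplund, and for $p<2$ the space $L^p$ has no equivalent norm with modulus of smoothness of power type $2$. Necessity follows from Theorem 4.1.

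For sufficiency take $\Phi(v,w)=\|\Delta v\|_p^2$. It is $C^1$ for $1<p<\infty$ and has a Lipschitz derivative for $2\le p<\infty$. At $(v,w)\in S$, the tangent vector $(v,-\Delta v-f'(v)v)$ has norm at most a constant times $\|\Delta v\|_p$, and $\Phi'$ takes the value $2\|\Delta v\|_p^2$ on it. Hence every Palais–Smale sequence converges to the minimum point $(0,-f(0))$. □

## References

1. Bonic, R., Frampton, J.: Smooth functions on Banach manifolds. J. Math. Mech. **15**, 877–898 (1966)
2. Čaklović, L., Li, S.J., Willem, M.: A note on Palais–Smale condition and coercivity. Differential Integral Equations **3**, 799–800 (1990)
3. Chang, K.C.: Variational methods for nondifferentiable functionals and their applications to partial differential equations. J. Math. Anal. Appl. **80**, 102–129 (1981)
4. Corvellec, J.-N., Degiovanni, M., Marzocchi, M.: Deformation properties for continuous functionals and critical point theory. Topol. Methods Nonlinear Anal. **1**, 151–171 (1993)
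5. Costa, D.G., Silva, E.A. de B.: The Palais–Smale condition versus coercivity. Nonlinear Anal. **16**, 371–381 (1991)
6. Deville, R.: A characterization of $C^\infty$-smooth Banach spaces. Bull. London Math. Soc. **22**, 13–17 (1990)
7. Deville, R., Godefroy, G., Zizler, V.: Smoothness and Renormings in Banach Spaces. Longman, Harlow (1993)
8. Ekeland, I.: Nonconvex minimization problems. Bull. Amer. Math. Soc. (N.S.) **1**, 443–474 (1979)
9. Ekeland, I., Lebourg, G.: Generic Fréchet-differentiability and perturbed optimization problems in Banach spaces. Trans. Amer. Math. Soc. **224**, 193–216 (1976)
10. Fabian, M., Hájek, P., Vanderwerff, J.: On smooth variational principles in Banach spaces. J. Math. Anal. Appl. **197**, 153–172 (1996)
11. Fabian, M., Whitfield, J.H.M., Zizler, V.: Norms with locally Lipschitzian derivatives. Israel J. Math. **44**, 262–276 (1983)
12. Ghoussoub, N.: Duality and Perturbation Methods in Critical Point Theory. Cambridge University Press, Cambridge (1993)
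13. Lazer, A.C., Solimini, S.: Nontrivial solutions of operator equations and Morse indices of critical points of min-max type. Nonlinear Anal. **12**, 761–775 (1988)
14. Le, V.K., Motreanu, D.: Some properties of general minimization problems with constraints. Set-Valued Anal. **14**, 413–424 (2006)
15. Leduc, M.: Densité de certaines familles d'hyperplans tangents. C. R. Acad. Sci. Paris Sér. A **270**, 326–328 (1970)
16. Lu, G.: The splitting lemmas for nonsmooth functionals on Hilbert spaces. arXiv:1102.2062
17. Orihuela, J., Ruiz Galán, M.: A coercive James's weak compactness theorem and nonlinear variational problems. Nonlinear Anal. **75**, 598–611 (2012)
18. Palais, R.S.: Homotopy theory of infinite dimensional manifolds. Topology **5**, 1–16 (1966)
19. Xu, H.-K.: Inequalities in Banach spaces with applications. Nonlinear Anal. **16**, 1127–1138 (1991)
20. A graded Palais–Smale condition and abelian action. Preprint, arXiv:2612.42900
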